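# The Minimal Degree of Constraint Dissolving Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constraint dissolving approach turns optimization over a manifold into unconstrained optimization by means of a mapping that fixes the manifold and removes infeasibility to first order. For the Stiefel manifold and its relatives this mapping is a cubic polynomial, whereas the known general construction requires a pseudo-inverse. We determine the degree that is needed when auxiliary variables are allowed. Quadratic mappings exist only for graphs of quadratic functions. Every algebraic manifold, however, has a lift of polynomial size with a cubic mapping. If the gradient of the penalty function must also equal the Riemannian gradient at feasible points, the answer changes. Degree four then suffices for every compact algebraic manifold, while degree three fails for every embedding of a closed manifold that admits a metric of negative curvature.

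## 1 Introduction

### 1.1 Problem formulation

We are concerned with the problem
$$
\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad x\in\mathcal M:=\{x\in\mathbb R^n: c(x)=0\},\tag{OCP}
$$
where $f$ is smooth and $c:\mathbb R^n\to\mathbb R^p$ meets the following conditions.

**Assumption 1 (Blanket assumptions).**

1. The mapping $c$ is polynomial.
2. The set $\mathcal M$ is a nonempty embedded submanifold of dimension $d$, and $\ker Dc(x)=T_x\mathcal M$ for all $x\in\mathcal M$.

By the constant rank theorem, the second condition follows from the constant rank qualification (RCRCQ) of [21], and hence from the linear independence qualification (LICQ).

Xiao, Liu and Toh [23] replace (OCP) by the unconstrained minimization of
$$
h(x):=f(\mathcal A(x))+\frac\beta2\|c(x)\|^2.\tag{CDF}
$$
Here the *constraint dissolving mapping* $\mathcal A$ satisfies $\mathcal A(x)=x$ and $D(c\circ\mathcal A)(x)=0$ on $\mathcal M$. Near a feasible point, and for large $\beta$, the two problems share their first- and second-order stationary points. This is proved under LICQ in [23], and under RCRCQ by Xiao, Hu, Liu and Toh [21], who implement the approach in the package CDOpt.

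### 1.2 Existing constraint dissolving mappings

For the Stiefel manifold, Xiao and Liu [22] use the Newton–Schulz mapping
$$
\mathcal A(X)=X\left(\tfrac32I-\tfrac12X^\top X\right).\tag{1}
$$
It is cubic. It is also *orthogonal*, meaning that $\nabla h=\operatorname{grad}f$ on $\mathcal M$ for every $f$.

CDOpt contains similar cubic formulas, generally not orthogonal, for the generalized Stiefel, hyperbolic and symplectic Stiefel manifolds. Zhang, Liu, Xiao and Tang [24] extend them to a class of constraints $X^\top\phi(X)=I$ with $\phi$ linear. For the Stiefel manifold with a range constraint, CDOpt uses a formula of degree five.

All these formulas depend on the matrix structure of a quadratic constraint. For a user-defined manifold, CDOpt instead solves a linear system at each evaluation, which is considerably slower in the experiments of [21, Section 7.1]. This contrast suggests the following question.

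> *Are cubic constraint dissolving mappings peculiar to orthogonality constraints? If auxiliary variables are allowed, what is the smallest degree that serves every manifold?*

### 1.3 Contributions

We answer this question for both general and orthogonal mappings.

- **Degree two.** A manifold has a quadratic mapping if and only if it is the graph of a quadratic function (Theorem 1).
- **Degree three.** Under Assumption 1, $\mathcal M$ has a lift with quadratic constraints and a cubic mapping. The dimension of the lift is polynomial in the cost of evaluating $c$, independently of conditioning (Theorem 2).
- **Orthogonal mappings of degree four.** Every compact $\mathcal M$ has a lift with an orthogonal quartic mapping (Theorem 3).
- **A topological obstruction in degree three.** A compact manifold of dimension at least two with an orthogonal cubic mapping admits no metric of negative curvature (Theorem 4). For example, a surface of genus two needs degree at least four, however it is embedded.

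As a practical by-product, Section 6 replaces the quintic mapping in CDOpt by a cubic one, with no auxiliary variables.

The closest earlier result comes from algebraic geometry. Wahl [19, Theorem 2.1 and Corollary 3.3] proved that $H^1(\mathcal I^2(k))=0$ for $k\ge3$, where $\mathcal I$ is the ideal sheaf of a Veronese variety or of a sufficiently ample embedding. Lemma 3 is a concrete form of his theorem, and we include an elementary proof. Applied directly, it gives no polynomial bound on the dimension, since the order of the embedding grows with the degree of the initial mapping. It also needs a polynomial mapping to start from, and producing an orthogonal one is the main step of Theorem 3.

Several other ideas are borrowed. Lemma 2 adapts Decell's formula for the pseudo-inverse [4], and carrying an inverse as an unknown goes back to Schulz [15] and Ulm [17]. Lemma 4 combines the standard immersions of spheres [5] with partial tensor products in the manner of D'Angelo [3]. The contrast between degrees two and three parallels the results of Wang [20] and of Bass, Connell and Wright [1] on the Jacobian problem.

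### 1.4 Organization

Section 2 fixes the terminology and lists the results that we quote. Section 3 develops the tools for lowering degrees. Sections 4 and 5 treat general and orthogonal mappings, respectively. Section 6 gives examples, and Section 7 concludes.

## 2 Notations, definitions, and quoted results

### 2.1 Notations

We write $DF$ for the Jacobian of $F$, and $\mathbb S$ for the unit sphere of the ambient space. The words quadratic, cubic and quartic mean polynomial of degree *at most* two, three and four. A *program* is a straight-line program using additions, multiplications and real constants. Its *size* counts inputs, operations and outputs.

For smooth mappings defined near a manifold, $F\equiv G$ means that their values and full Jacobians agree at every point of the manifold. This relation is preserved by sums, products, and substitution into smooth mappings.

### 2.2 Definitions

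**Definition 1.** A smooth mapping $\mathcal A$, defined near a submanifold $\mathcal M$, is a *dissolving mapping* if $\mathcal A(x)=x$ and $\operatorname{range}D\mathcal A(x)\subset T_x\mathcal M$ for all $x\in\mathcal M$. It is *orthogonal* if, in addition, $D\mathcal A(x)$ is symmetric for all $x\in\mathcal M$.

Since $\mathcal A$ fixes $\mathcal M$, the matrix $D\mathcal A(x)$ is a projector onto $T_x\mathcal M$. Under Assumption 1, the range condition says that $D(c\circ\mathcal A)(x)=0$. Moreover, $\nabla h=D\mathcal A^\top\nabla f$ on $\mathcal M$. Thus Definition 1 agrees with the usage in Section 1.

**Definition 2.** A *lifting map* is a rational mapping $\Psi$ from $\mathbb R^n$ to $\mathbb R^N$, with denominators that do not vanish on $\mathcal M$, such that $\pi\circ\Psi=\mathrm{id}$ for some linear $\pi$. The manifold $\widehat{\mathcal M}=\Psi(\mathcal M)$ is a *lift* of $\mathcal M$.

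The mapping $\pi:\widehat{\mathcal M}\to\mathcal M$ is a diffeomorphism, so (OCP) is equivalent to minimizing $f\circ\pi$ over $\widehat{\mathcal M}$. A lift satisfies Assumption 1 with the constraints $c(\pi z)=0$ and $z=\Psi(\pi z)$, after denominators are cleared. A lift of a lift is again a lift.

### 2.3 Quoted results

A variety is *uniruled* if its complexification is covered by rational curves. Section 5 uses resolution of singularities [7] and the following theorems.

- **(R1)** (Schmüdgen [14].) A polynomial that is positive on a compact real algebraic set agrees on that set with a sum of squares of polynomials.
- **(R2)** (Miyaoka–Mori [11].) A smooth complex projective variety $X$ is uniruled if every point of a dense open subset lies on an irreducible curve $C$ with $K_X\cdot C<0$.
- **(R3)** (Comessatti [2]; Viterbo and Eliashberg [6, 9, 18]; see the introduction of [10].) Let $X$ be a smooth projective uniruled variety defined over $\mathbb R$, and let $\Sigma$ be an orientable connected component of $X(\mathbb R)$. If $\dim X=2$, then $\Sigma$ is a sphere or a torus. If $\dim X\ge3$, then $\Sigma$ has no metric of negative sectional curvature.
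- **(R4)** (Nash–Tognoli [12, 16].) Every closed smooth manifold is diffeomorphic to a nonsingular real algebraic set.

## 3 Theoretical properties of lifts

### 3.1 Basic properties of dissolving mappings

**Lemma 1.** *The following hold along any submanifold.*

(a) *If $F$ and $G$ vanish on the manifold, then $FG\equiv0$.*

(b) *If the matrix functions $W$ and $J$ satisfy $W=J^{-1}$ on the manifold, then $2W-WJW\equiv J^{-1}$.*

(c) *Let $\mathcal A$ be a dissolving mapping and $\Psi$ a lifting map for $\mathcal M$. Then $\Psi\circ\mathcal A\equiv\Psi+D\Psi\,(\mathcal A-\mathrm{id})$ along $\mathcal M$. Any mapping that is $\equiv\Psi\circ\mathcal A\circ\pi$ along $\Psi(\mathcal M)$ is a dissolving mapping for $\Psi(\mathcal M)$.*

*Proof.* Part (a) is the product rule. Part (b) follows from (a) and the identity
$$J^{-1}-2W+WJW=(W-J^{-1})J(W-J^{-1}).$$
In (c), both sides have value $\Psi(x)$ and Jacobian $D\Psi(x)D\mathcal A(x)$ at $x\in\mathcal M$. The range of this Jacobian is the tangent space of the lift. ∎

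The next lemma provides an orthogonal mapping that uses one scalar division.

**Lemma 2.** *Under Assumption 1, there are a polynomial $\delta$, positive on $\mathbb R^n$, and a polynomial mapping $v$, zero on $\mathcal M$, such that*
$$\mathcal A_0(x):=x-v(x)/\delta(x)$$
*is an orthogonal dissolving mapping. If $c$ has a program of size $L$, then $(v,\delta)$ has a program of size $O(L^4)$.*

*Proof.* Put $r=n-d$ and $G=Dc^\top Dc$. Let $e_j$ be the $j$-th elementary symmetric function of the eigenvalues of $G$, with $e_0=1$. Define
$$
\delta=e_r+\|c\|^2,\qquad v=\sum_{j=1}^r e_{r-j}(-G)^{j-1}Dc^\top c .
$$
We have $e_r\ge0$ everywhere. On $\mathcal M$, the matrix $G$ has exactly $r$ positive eigenvalues $\lambda_1,\dots,\lambda_r$. Hence $\delta>0$ on $\mathbb R^n$. On $\mathcal M$,
$$
D\mathcal A_0=\frac1{e_r}\sum_{j=0}^re_{r-j}(-G)^j=\prod_{i=1}^r(I-G/\lambda_i),
$$
which is the orthogonal projector onto $\ker G=T_x\mathcal M$.

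Forward differentiation computes $Dc$ in $O(L^2)$ operations. The powers $G,\dots,G^r$ cost $O(L^4)$ operations, and Newton's identities then give the $e_j$. ∎

### 3.2 Lowering the degree by monomial lifts

For $m\ge1$, let $\nu(x)$ list the monomials of degrees $1,\dots,m$, scaled by positive constants so that
$$
\nu(x)^\top\nu(y)=(1+x^\top y)^m-1.\tag{2}
$$
This is a lifting map.

**Lemma 3.** *For every $Z\subset\mathbb R^n$ there is an integer $m_0(Z)$, with $m_0(\mathbb R^n)=1$, such that the following holds for $m\ge m_0(Z)$ and $k\ge3$. Let $g$ be a polynomial of degree at most $km$. Let $b_0$ be a polynomial and $b$ a polynomial vector, both of degree at most $(k-1)m$. Suppose that*
$$
\nabla g=D\nu^\top b\quad\text{and}\quad kg=b_0+b^\top\nu\qquad\text{on }Z.\tag{3}
$$
*Then some polynomial $F$ of degree at most $k$ satisfies $F(\nu(x))=g(x)$ and $\nabla F(\nu(x))=b(x)$ for all $x\in Z$.*

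*Proof.* After rescaling coordinates, we may take the entries of $\nu$ to be plain monomials. Homogenize with a new variable $x_0$. The entries of $(1,\nu)$ become the monomials $x^\alpha$ with $|\alpha|=m$, the entries of $(b_0,b)$ become forms $b_\alpha$ of degree $(k-1)m$, and $g$ becomes a form of degree $km$. Consider
$$\omega=dg-\sum_\alpha b_\alpha\,d(x^\alpha).$$
On $\{1\}\times Z$, the first equation in (3) says that the coefficients of $dx_1,\dots,dx_n$ vanish. The second says that $\omega$ annihilates $\sum_ix_i\partial_i$. Thus all coefficients of $\omega$ vanish there.

*Step 1: reduction to $\omega=0$.* The forms vanishing on $\{1\}\times Z$ generate an ideal. Fix finitely many homogeneous generators $q_j$, and choose $m_0$ with $2m_0>\max_j\deg q_j$. For $Z=\mathbb R^n$ the ideal is zero and this step is unnecessary.

Write $\omega=\sum_jq_j\omega_j$. By the choice of $m_0$, each $\omega_j$ is a combination of terms $x^\gamma dx_i/x_i$ with $\gamma_i\ge1$ and $|\gamma|>m$.

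For such $\gamma$, the multi-indices $\alpha\le\gamma$ with $|\alpha|=m$ span all vectors supported on $\operatorname{supp}\gamma$. Indeed, their differences include all differences of coordinate vectors on this support, and their coordinate sum is nonzero. Since
$$x^{\gamma-\alpha}d(x^\alpha)=x^\gamma\sum_i\alpha_i\,dx_i/x_i,$$
we can write $\omega_j=\sum_\alpha b_{j\alpha}d(x^\alpha)$ with forms $b_{j\alpha}$. Adding $\sum_jq_jb_{j\alpha}$ to $b_\alpha$ preserves its degree and its values on $\{1\}\times Z$, and makes $\omega=0$.

*Step 2: a combinatorial reformulation.* It suffices to find a form $F(u)$ of degree $k$ with $\partial F/\partial u_\alpha=b_\alpha(x)$ at $u=(x^\alpha)_\alpha$. Euler's identity then gives $F=g$ at these points, and we dehomogenize.

The problem splits by multidegree. We may therefore assume that $g=g_\gamma x^\gamma$ and $b_\alpha=a_\alpha x^{\gamma-\alpha}$, where $|\gamma|=km$ and $\alpha\le\gamma$. The equation $\omega=0$ becomes
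$$\sum_\alpha a_\alpha\alpha=g_\gamma\gamma.\tag{4}$$
Each decomposition $\gamma=\alpha_1+\dots+\alpha_k$ gives a monomial $u_{\alpha_1}\cdots u_{\alpha_k}$, which realizes the coefficients $a_\alpha=\#\{i:\alpha_i=\alpha\}$. By linear duality, it remains to show that $\sum_\alpha a_\alpha\varphi(\alpha)=0$ whenever $\varphi$ satisfies $\sum_i\varphi(\alpha_i)=0$ for every decomposition.

*Step 3: such a function $\varphi$ is linear.* Label the $km$ factors of $x^\gamma$ by a set $\Omega$, and regard $\varphi$ as a function on the $m$-subsets of $\Omega$. For distinct $i,j$ and an $(m-1)$-subset $S\subset\Omega\setminus\{i,j\}$, put
$$\Delta_{ij}(S)=\varphi(S\cup\{i\})-\varphi(S\cup\{j\}).$$
If $S$ and $S'$ are disjoint, complete $S\cup\{i\}$ and $S'\cup\{j\}$ to a partition of $\Omega$ into $m$-subsets. Swapping $i$ and $j$ shows that $\Delta_{ij}(S)=\Delta_{ij}(S')$.

If $S$ and $S'$ differ by one exchange, a third such subset is disjoint from both, because $km-2-m\ge m-1$. This is where $k\ge3$ is used. Hence $\Delta_{ij}$ does not depend on $S$.

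Choosing $S$ to avoid $i,j,l$ gives $\Delta_{ij}+\Delta_{jl}=\Delta_{il}$. So $\Delta_{ij}=w_i-w_j$ for some numbers $w_i$. The function $T\mapsto\varphi(T)-\sum_{i\in T}w_i$ on $m$-subsets is invariant under exchanges. It is therefore constant, and we absorb the constant into the $w_i$.

Labels of the same variable have equal weights. Thus $\varphi(\alpha)=w^\top\alpha$ for a vector $w$ with $w^\top\gamma=0$, and (4) gives $\sum_\alpha a_\alpha\varphi(\alpha)=0$. ∎

**Proposition 1.** *Suppose that $\mathcal M$ has a polynomial dissolving mapping $\mathcal A$ of degree at most $\ell$, where $\ell\ge2$.*

(i) *For $m=\ell-1$, the lift $\nu(\mathcal M)$ has a cubic dissolving mapping.*

(ii) *If $\mathcal A$ is orthogonal and $\mathcal M\subset\mathbb S$, then $\nu(\mathcal M)$ has an orthogonal quartic dissolving mapping for all large $m$. Moreover, $\nu$ multiplies lengths on $\mathcal M$ by a constant.*

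*Proof.* Let $G=\nu+D\nu\,(\mathcal A-\mathrm{id})$. Its degree is at most $m-1+\ell$, and $G\equiv\nu\circ\mathcal A$ by Lemma 1(c).

(i) Each component $g$ of $G$ has degree at most $2m$. Apply Lemma 3 with
$$Z=\mathbb R^n,\qquad k=3,\qquad b=\pi^\top\nabla g,\qquad b_0=3g-x^\top\nabla g.$$
We obtain a cubic mapping that is $\equiv G\circ\pi$ along $\nu(\mathbb R^n)$. By Lemma 1(c), it is a dissolving mapping for $\nu(\mathcal M)$.

(ii) Put $\lambda=m2^{m-1}$. Differentiating (2) gives, on $\mathbb S$,
$$
D\nu^\top\nu=\lambda x,\qquad D\nu^\top D\nu=\lambda I+m(m-1)2^{m-2}xx^\top .
$$
So $\nu$ multiplies lengths on $\mathbb S$ by $\sqrt\lambda$. Let $P=D\mathcal A$ and
$$\widehat P=\lambda^{-1}D\nu\,P\,D\nu^\top.$$
For $x\in\mathcal M$, the matrix $\widehat P(x)$ is the orthogonal projector onto the tangent space of $\nu(\mathcal M)$. Since $Px=0$ on $\mathcal M$, we also have $\widehat PD\nu=D\nu P=DG$ and $\widehat P\nu=0$ there.

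Take $m\ge\max\{\ell,m_0(\mathcal M)\}$, so that $\deg\widehat P\le2m+\ell-3\le3m$. Apply Lemma 3 with $Z=\mathcal M$, $k=4$, $g=G_i$, $b_0=4\nu_i$, and $b^\top$ the $i$-th row of $\widehat P$. The resulting quartic mapping has value $\nu(x)$ and Jacobian $\widehat P(x)$ at $\nu(x)$, for every $x\in\mathcal M$. ∎

## 4 General dissolving mappings

### 4.1 Mappings of degree two

**Theorem 1.** *Let $\mathcal M$ be a nonempty $d$-dimensional submanifold that is a closed subset of $\mathbb R^n$. It has a quadratic dissolving mapping if and only if, in suitable affine coordinates, $\mathcal M=\{(t,q(t)):t\in\mathbb R^d\}$ for a quadratic mapping $q$.*

*Proof.* For such a graph, take $\mathcal A(t,w)=(t,q(t))$.

Conversely, let $\mathcal A$ be quadratic. There is a constant symmetric bilinear mapping $Q$ such that
$$
\mathcal A(x+u)=\mathcal A(x)+D\mathcal A(x)u+Q(u,u),\qquad D\mathcal A(x+u)=D\mathcal A(x)+2Q(u,\cdot).
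$$
Fix $x\in\mathcal M$, and put $P=D\mathcal A(x)$, $T=T_x\mathcal M$ and $K=\ker P$, so that $\mathbb R^n=T\oplus K$. Differentiating $(D\mathcal A)^2=D\mathcal A$ along $t\in T$ gives $Q(t,Pw)+PQ(t,w)=Q(t,w)$ for all $w$. Hence
$$Q(T,T)\subset K,\qquad Q(T,K)\subset T.\tag{5}$$

Let $y=x+u\in\mathcal M$, and put $t=Pu$ and $w=Q(u,u)$. The equation $\mathcal A(y)=y$ reads $u=t+w$, so $D\mathcal A(x)w=0$. Exchanging $x$ and $y$ gives $D\mathcal A(y)w=0$. Subtracting yields $Q(u,w)=0$, and therefore
$$w=Q(u,t)=Q(t,t)+Q(w,t).$$
Comparing components in $K$ by (5), we find $w=Q(t,t)$.

Thus $\mathcal M$ lies in the connected $d$-dimensional manifold $\{x+t+Q(t,t):t\in T\}$. It is open and closed in this manifold, so the two coincide. ∎

Lifting preserves the diffeomorphism type. Consequently, no lift has a quadratic dissolving mapping unless $\mathcal M$ is diffeomorphic to $\mathbb R^d$.

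### 4.2 Cubic mappings in polynomial dimension

**Theorem 2.** *Suppose that Assumption 1 holds and $c$ has a program of size $L$. Then $\mathcal M$ has a lift $\widehat{\mathcal M}\subset\mathbb R^N$, with $N=O(L^{40})$, that admits a cubic dissolving mapping. Moreover, $\widehat{\mathcal M}$ is defined by quadratic constraints $\hat c=0$ that satisfy Assumption 1, and $\hat c$ satisfies LICQ if $c$ does.*

*Proof.* We first reach degree six in polynomial dimension, and then apply Proposition 1.

*Step 1: removing the division.* Take $v$ and $\delta$ from Lemma 2, and let $\mathcal M_1=\{(x,1/\delta(x)):x\in\mathcal M\}$. For $y=(x,t)$, define
$$x'=x-t\,v(x),\qquad\mathcal A_1(y)=\big(x',\ 2t-t^2\delta(x')\big).$$
Along $\mathcal M_1$, Lemma 1 gives $x'\equiv\mathcal A_0(x)$ and $2t-t^2\delta(x')\equiv1/\delta(x')$. Thus $\mathcal A_1$ is a polynomial dissolving mapping for $\mathcal M_1$. It has a program of size $O(L^4)$. We choose one that begins by computing $c(x)$ and $\delta(x)$ from $x$ alone.

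*Step 2: reaching degree six.* Let $\Gamma(y)\in\mathbb R^s$, with $s=O(L^4)$, list $y$ and all intermediate results of this program. Then $\mathcal A_1=\Lambda\Gamma$ for a linear mapping $\Lambda$.

Write $z\in\mathbb R^s$ for a vector whose first $n+1$ entries are $y$. Each instruction has the form $z_j=q_j(z_1,\dots,z_{j-1})$ with $q_j$ quadratic. Put
$$E(z)=\big(y,\ (z_j-q_j(z))_{j>n+1}\big).$$
This is a quadratic bijection with unit triangular Jacobian, and $\Gamma(y)=E^{-1}(y,0)$. Consider the lift
$$\mathcal M_2=\{(z,W):\ z=\Gamma(y),\ W=DE(z)^{-1},\ y\in\mathcal M_1\}\subset\mathbb R^{s+s^2}.$$

Let $\eta(z,W)$ be any smooth mapping equal to $y$ on $\mathcal M_2$. The residual $\rho=E(z)-(\eta,0)$ vanishes on $\mathcal M_2$. Taylor's formula and Lemma 1(a) give
$$
\Gamma(\eta)=E^{-1}(E(z)-\rho)\equiv z-DE(z)^{-1}\rho\equiv z-W\rho=:\mathcal N(\eta).
$$
We use this relation twice, and then use Lemma 1(b):
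$$
\begin{aligned}
y'&:=\Lambda\,\mathcal N(y)\equiv\mathcal A_1(y),\\
z'&:=\mathcal N(y')\equiv\Gamma(\mathcal A_1(y)),\\
W'&:=2W-W\,DE(z')\,W\equiv DE\big(\Gamma(\mathcal A_1(y))\big)^{-1}.
\end{aligned}
$$
Their degrees in $(z,W)$ are at most $3$, $4$ and $6$, since $DE$ is affine. By Lemma 1(c), $(z,W)\mapsto(z',W')$ is a dissolving mapping for $\mathcal M_2$.

*Step 3: reaching degree three.* Proposition 1(i), with $m=5$, gives a cubic dissolving mapping for $\widehat{\mathcal M}=\nu(\mathcal M_2)$. The dimension is at most $(s^2+s+1)^5=O(L^{40})$.

*Step 4: the constraints.* Let $z_\delta$ and $z_c$ be the entries of $z$ that store $\delta(x)$ and $c(x)$. Impose
$$z_j=q_j(z),\qquad t\,z_\delta=1,\qquad DE(z)W=I.$$
For each monomial of degree at least two in Step 3, add one equation expressing it as a constant times a product of two monomials of lower degree.

These are quadratic equations, one for each auxiliary variable, and they determine those variables successively from $x$. Their Jacobian with respect to the auxiliary variables is block triangular, with invertible diagonal blocks at every solution. Finally, add the linear equations $z_c=0$, which read $c(x)=0$ on the solution set. The resulting system $\hat c=0$ defines $\widehat{\mathcal M}$, and
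$$\operatorname{rank}D\hat c=N-n+\operatorname{rank}Dc\quad\text{on }\widehat{\mathcal M}.$$
This proves the remaining assertions. ∎

**Remark 1.** If we use $c(x)=0$ in place of $z_c=0$, the rank formula holds in a neighborhood of $\widehat{\mathcal M}$. The lift then inherits RCRCQ, so it falls within the framework of [21].

**Remark 2.** Suppose that LICQ holds and that the same program also computes a polynomial objective $f$. Then $f$ becomes a linear function on the lift, and (CDF) becomes a *quartic polynomial* in $L^{O(1)}$ variables. By [23, Proposition 3.9 and Theorems 3.10 and 3.11], near any feasible point and for large $\beta$, its first- and second-order stationary points are exactly the lifts of those of (OCP).

## 5 Orthogonal dissolving mappings

### 5.1 Existence in degree four

The construction of Section 4.2 loses orthogonality at its first step. Adjoining $1/\delta$ changes the induced metric, so the new orthogonal projector generally has a new denominator. We avoid this by adjoining the reciprocal while changing the metric only by a constant factor.

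**Lemma 4.** *Let $n\ge2$, and let $\delta$ be a polynomial that is positive on $\mathbb S\subset\mathbb R^n$. There are a polynomial multiple $\Delta$ of $\delta$, positive on $\mathbb S$, and a lifting map $\Psi$ with entries in $\mathbb R[x,1/\Delta]$, such that for all $x\in\mathbb S$:*

(a) *$\|\Psi(x)\|=1$;*

(b) *$\|D\Psi(x)u\|^2=\lambda_*\|u\|^2$ for all $u\perp x$, where $\lambda_*>0$ is constant;*

(c) *$1/\Delta(x)$ is a fixed linear function of $\Psi(x)$.*

*Proof.* All identities below are on $\mathbb S$, and a dot denotes differentiation along an arbitrary unit-speed curve in $\mathbb S$. After scaling $\delta$, the polynomial $q=1-\delta$ satisfies $0\le q\le\theta<1$.

*Step 1: making the denominator affine.* Let $l=j\max\{1,\deg q\}$. Choose a basis $Y_1,\dots,Y_H$ of the polynomial functions of degree at most $l$ on $\mathbb S$, orthonormal for the uniform probability measure. Put $\psi=H^{-1/2}(Y_1,\dots,Y_H)$.

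The kernel $\psi(x)^\top\psi(y)$ is invariant under $O(n)$. Hence $\|\psi\|=1$ and $\|\dot\psi\|^2=\lambda$ for a constant $\lambda>0$. Moreover, $q^j=a^\top\psi$ with
$$\|a\|=\sqrt H\,\|q^j\|_{L^2}\le(l+1)^{n/2}\theta^j.$$
Fix $j$ so large that $\eta:=1-\|a\|^2>0$, and set $\Delta=1-q^j$. This is a multiple of $\delta$, and $\Delta=1-a^\top\psi>0$.

*Step 2: a Möbius transformation.* Let $R=(\eta I+aa^\top)^{1/2}$, so that $Ra=a$, and put $\mu=(R\psi-a)/\Delta$. Expanding the products gives
$$
1-\mu(x)^\top\mu(y)=\frac{\eta\,(1-\psi(x)^\top\psi(y))}{\Delta(x)\Delta(y)},\qquad 1+a^\top\mu=\frac\eta\Delta .
$$
The first identity implies that $\|\mu\|=1$ and, on letting $y\to x$, that $\|\dot\mu\|^2=\eta\lambda/\Delta^2$.

Decompose $w=(1,\mu)$ along the unit vector $b=(1,a)/\sqrt{1+\|a\|^2}$:
$$s=b^\top w=\frac{\eta}{\Delta\sqrt{1+\|a\|^2}},\qquad\sigma=w-sb.$$
With $\kappa=\lambda(1+\|a\|^2)/\eta$, we obtain
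$$s^2+\|\sigma\|^2=2,\qquad\dot s^2+\|\dot\sigma\|^2=\kappa s^2.\tag{6}$$

*Step 3: restoring constant speed.* Choose an integer $k\ge\kappa$, and let
$$\chi(x)=\big(\sqrt{1-\kappa/k},\ \sqrt{\kappa/k}\;x^{\otimes k}\big).$$
Then $\|\chi\|=1$, $\chi^\top\dot\chi=0$ and $\|\dot\chi\|^2=\kappa$. By (6), the mapping $\Theta=(s,\sigma\otimes\chi)$ satisfies $\|\Theta\|^2=2$ and
$$
\|\dot\Theta\|^2=\dot s^2+\|\dot\sigma\|^2+\kappa\|\sigma\|^2=\kappa s^2+\kappa(2-s^2)=2\kappa .
$$
Thus $\Psi=(x,\Theta)/\sqrt3$ has the required properties, with $\lambda_*=(1+2\kappa)/3$. ∎

**Theorem 3.** *Suppose that Assumption 1 holds and $\mathcal M$ is compact. Then $\mathcal M$ has a lift with an orthogonal quartic dissolving mapping. If $\mathcal M$ lies on a sphere centered at the origin, the lifting map can be chosen to be a Riemannian isometry.*

*Proof.* We first reduce to the case $\mathcal M\subset\mathbb S$. If $\mathcal M$ lies on a sphere centered at the origin, scaling suffices. Otherwise, for large $\rho$, (R1) gives a polynomial mapping $\tau$ with $\rho^2-\|x\|^2=\|\tau(x)\|^2$ on $\mathcal M$, and we lift by $x\mapsto(x,\tau(x))/\rho$. Appending a zero coordinate ensures that $n\ge2$.

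Take $\mathcal A_0$ and $\delta$ from Lemma 2, and then $\Delta$ and $\Psi$ from Lemma 4. The ring $\mathbb R[x,1/\Delta]$ contains $1/\delta$ and is closed under differentiation. It therefore contains the entries of
$$
B=\Psi+D\Psi\,(\mathcal A_0-\mathrm{id}),\qquad\widehat P=\lambda_*^{-1}D\Psi\,D\mathcal A_0\,D\Psi^\top .
$$
Let $x\in\mathcal M$. By Lemma 4(b), $\widehat P(x)$ is the orthogonal projector onto the tangent space of $\Psi(\mathcal M)$. By Lemma 1(c), $B(x)=\Psi(x)$ and $\widehat P(x)DB(x)=DB(x)$. Hence
$$\widetilde{\mathcal A}(z)=B(\pi z)+\widehat P(\pi z)\big(z-B(\pi z)\big)$$
has value $\Psi(x)$ and Jacobian $\widehat P(x)$ at $z=\Psi(x)$. It is an orthogonal dissolving mapping for $\Psi(\mathcal M)$, and it is polynomial in $z$ and $1/\Delta(\pi z)$.

Let $t(z)$ be the linear function in Lemma 4(c). Replace every occurrence of $1/\Delta(\pi z)$ by $2t(z)-t(z)^2\Delta(\pi z)$. By Lemma 1(b), this changes neither the values nor the Jacobians on $\Psi(\mathcal M)$.

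We now have a polynomial orthogonal dissolving mapping for a lift that lies on the unit sphere. Proposition 1(ii) gives a further lift with an orthogonal quartic mapping. Both $\Psi$ and $\nu$ multiply lengths by constants, so a final scaling proves the isometry statement. ∎

### 5.2 An obstruction in degree three

We first record a standard link between first-order retractions and smoothness over $\mathbb C$. A similar condition governs Nie's polynomial expressions for Lagrange multipliers [13].

**Lemma 5.** *Let a $d$-dimensional submanifold $\mathcal M\subset\mathbb R^n$ have a polynomial dissolving mapping $\mathcal A$, and put $P=D\mathcal A$. Then the Zariski closure $V\subset\mathbb C^n$ of $\mathcal M$ is smooth of pure dimension $d$, and $P(z)$ is a projector onto $T_zV$ for every $z\in V$.*

*Proof.* On $\mathcal M$ we have $\mathcal A=\mathrm{id}$, $P^2=P$ and $\operatorname{tr}P=d$. We also have $DF\,P=0$ for every polynomial $F$ that vanishes on $\mathcal M$. These polynomial identities persist on $V$. Thus the Zariski tangent space satisfies
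$$\operatorname{range}P(z)\subset T_zV\subset\ker(I-P(z))=\operatorname{range}P(z).$$
A reduced complex variety whose tangent spaces all have dimension $d$ is smooth of pure dimension $d$. ∎

**Theorem 4.** *Let $\mathcal M\subset\mathbb R^n$ be a compact connected submanifold of dimension $d\ge2$ with an orthogonal cubic dissolving mapping. Then an orientable cover of $\mathcal M$ with at most two sheets is a connected component of the real locus of a smooth projective uniruled variety. In particular, $\mathcal M$ admits no metric of negative sectional curvature. If $d=2$, its Euler characteristic is nonnegative.*

*Proof.* Take $V$ and $P$ from Lemma 5. Since $V$ is smooth and $\mathcal M$ is connected, $V$ is irreducible. The matrix $P$ has quadratic entries and is symmetric on $V$. We use it to construct an anticanonical section that vanishes at infinity.

*Step 1: the section.* For $z\in V$, the exterior power $\wedge^dP(z)$ is a symmetric projector of rank one. Hence the equation
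$$\xi\xi^\top=\wedge^dP(z),\qquad\xi\in\wedge^d\mathbb C^n,\tag{7}$$
has exactly two solutions, and each spans $\wedge^dT_zV$. The pairs $(z,\xi)$ form a finite unramified double cover of $V$, defined over $\mathbb R$. Its real points above $\mathcal M$ are the unit tangent $d$-vectors, which form the orientation cover.

Let $\Sigma$ be a connected component of the orientation cover, and let $U$ be the component of the complex cover that contains $\Sigma$. Then $U$ is smooth, irreducible and defined over $\mathbb R$. The $d$-vector $\xi$ is a nowhere vanishing regular section of $\wedge^dTU=K_U^{-1}$.

*Step 2: behavior at infinity.* Let $\overline V\subset\mathbb P^n$ be the projective closure of $V$, and let $Y$ be its normalization in the function field of $U$. The morphism $Y\to\overline V$ is finite, and $U$ is the preimage of $V$. The complement $Y\setminus U$ is a nonempty union of prime divisors. Fix one of them, say $B$.

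Number the coordinates so that $z_1$ has the largest pole order $l\ge1$ along $B$. Near a general point of $B$, the variety $Y$ is smooth, the functions $w_i=z_i/z_1$ are holomorphic, and $z_1=t^{-l}$ for a local analytic equation $t$ of $B$.

The mapping from $B$ to the hyperplane at infinity is finite, so it is an immersion at a general point. After renumbering $z_2,\dots,z_n$, the functions $t,w_2,\dots,w_d$ are therefore local coordinates on $Y$. The coefficient of $\xi$ in these coordinates is
$$
(dt\wedge dw_2\wedge\dots\wedge dw_d)(\xi)=-\frac tl\cdot\frac{\xi_{1\dots d}}{z_1^{\,d}},\tag{8}
$$
where $\xi_{1\dots d}=(dz_1\wedge\dots\wedge dz_d)(\xi)$.

By (7), $\xi_{1\dots d}^2=\det(P_{ij}(z))_{i,j\le d}$, which is a polynomial of degree at most $2d$. Thus $\xi_{1\dots d}/z_1^d$ is locally bounded, and (8) shows that $\xi$ vanishes along $B$. Since $B$ was arbitrary, $-K_Y$ is represented by a nonzero effective divisor.

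*Step 3: uniruledness.* Let $X\to Y$ be a projective resolution, defined over $\mathbb R$, that is an isomorphism over the smooth locus. Since $Y$ is normal, its singular locus has codimension at least two.

The intersection $C$ of $d-1$ general very ample divisors on $Y$ is therefore an irreducible curve in the smooth locus. It meets the divisor of $\xi$ without being contained in it, so $K_X\cdot C<0$. Such curves cover a dense open subset. By (R2), $X$ is uniruled.

Finally, $\Sigma$ is a compact connected $d$-dimensional submanifold of the $d$-dimensional manifold $X(\mathbb R)$, so it is a connected component. A negatively curved metric on $\mathcal M$ would pull back to $\Sigma$. The remaining assertions follow from (R3) and the Gauss–Bonnet theorem. ∎

We can now state the optimal degrees independently of the embedding.

**Corollary 1.** *Let $\Sigma$ be a closed connected smooth manifold of positive dimension, and consider all its embeddings in Euclidean spaces.*

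1. *The smallest degree of a polynomial dissolving mapping is exactly three.*
2. *The smallest degree of an orthogonal one is three or four. It is four whenever $\dim\Sigma\ge2$ and $\Sigma$ admits a metric of negative sectional curvature.*

*Proof.* By (R4), $\Sigma$ is diffeomorphic to a nonsingular real algebraic set. Generators of its vanishing ideal satisfy Assumption 1. Theorems 2 and 3 give the upper bounds, and Theorems 1 and 4 give the lower bounds. ∎

Both values occur in the second assertion, since (1) is cubic and orthogonal.

## 6 Examples

### 6.1 The need for auxiliary variables

The curve $y^2=(1-x^2)(1+x^2)^2$ is compact and satisfies LICQ at all real points. Its equation is irreducible over $\mathbb C$, so its Zariski closure is the whole complex curve, which is singular at $(\pm i,0)$. By Lemma 5, it has no polynomial dissolving mapping of any degree in $\mathbb R^2$.

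Next, let $c$ be the Chebyshev polynomial of degree $2^k$, which has a program of size $O(k)$. A polynomial dissolving mapping on $\mathbb R$ has derivative $0$ at each of the $2^k$ roots. By the mean value theorem, it has derivative $1$ somewhere between any two consecutive roots. Its degree is therefore at least $2^{k+1}-1$, while Theorem 2 gives degree three in $k^{O(1)}$ variables.

For any cubic mapping on a lift in $\mathbb R^N$, the $2^k$ feasible points are nondegenerate zeros of $\mathcal A-\mathrm{id}$. Bézout's theorem gives $3^N\ge2^k$. In the worst case, the dimension in Theorem 2 must thus grow at least linearly with $L$.

### 6.2 The Stiefel manifold with a range constraint

For a unit vector $e$, consider the manifold $\{X:X^\top X=I,\ XX^\top e=e\}$ studied in [8]. The quintic mapping in [21, Table 2] can be replaced by
$$
\mathcal A(X)=X-\tfrac12(I-2ee^\top)X(X^\top X-I)-(XX^\top e-e)\,e^\top X .
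$$
This cubic mapping fixes every feasible point.

To check the derivative condition, let $X$ be feasible and put $a=X^\top e$, so that $Xa=e$ and $\|a\|=1$. For a direction $Z$, the linearized constraints are
$$S=X^\top Z+Z^\top X,\qquad r=Za+XZ^\top e.$$
They satisfy $X^\top r=Sa$ and $e^\top r=a^\top Sa$. We have $D\mathcal A(X)[Z]=Z-C$, where $C=\tfrac12XS-ea^\top S+ra^\top$. Direct multiplication gives
$$
\begin{aligned}
X^\top C&=\tfrac12S-aa^\top S+Saa^\top,\\
Ca&=\tfrac12XSa-(a^\top Sa)e+r,\\
XC^\top e&=-\tfrac12XSa+(a^\top Sa)e .
\end{aligned}
$$
Hence $X^\top C+C^\top X=S$ and $Ca+XC^\top e=r$, which means that $D(c\circ\mathcal A)(X)=0$. By Theorem 1, the degree cannot be lowered further.

## 7 Conclusion

Cubic constraint dissolving mappings are not peculiar to orthogonality constraints. With polynomially many auxiliary variables, every manifold satisfying Assumption 1 has one, and a lower degree is possible only for manifolds diffeomorphic to a Euclidean space. What is special about the Newton–Schulz mapping is that it is both cubic and orthogonal. For compact manifolds in general, the optimal degree of an orthogonal mapping is four.

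The general constructions are not intended as practical algorithms. We have not optimized the exponent in Theorem 2, and we prove no polynomial bound on the dimension in Theorem 3. It remains open whether such a bound holds, and exactly which closed manifolds have an embedding with an orthogonal cubic mapping.
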